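# The Leave-one-out Kernel and the Fisher Kernel: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuda and Kawanabe showed that their leave-one-out kernel, when built from maximum likelihood estimates, converges in probability to the Fisher kernel. In this paper, we give a short and complete proof for independent samples from a correctly specified regular model with a consistent estimator. The proof averages one function, the change of the score caused by deleting a sample, in two ways. One average is exactly the score of the deleted sample, and the other is exactly a Hellinger inner product. The law of large numbers connects them, and the limit of the Hessian need not be calculated.

## 1 Introduction

A fitted probability model can be used to measure the similarity of two data points. The Fisher kernel [3] does this by comparing their scores. The leave-one-out (LOO) kernel of Tsuda and Kawanabe [8] compares the changes in the fitted density when either point is deleted, so it also makes sense for nonparametric estimators. The main theorem of [8] says that the two kernels agree asymptotically for maximum likelihood estimates.

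The only earlier proof we know is the original one. It expands the likelihood equation, applies the law of large numbers to the Hessian, and identifies the limit by differentiating twice under the integral sign. It then solves for the change of the parameter and inserts the solution into an expansion of the square root density. Its remainder terms presuppose that this change is $O_p(1/n)$. Rigorous treatments of leave-one-out estimates are given in e.g. [2, 7], and the Fisher kernel is related to influence functions in [4]. These works also proceed through the Hessian.

In this paper, we replace the Hessian calculation by two exact identities, (4) and (5) below. Each takes one line, and both come from the fact that a score has mean zero. From [8] we keep the likelihood equations, a law of large numbers and the linearization of the square root density. No preliminary rate is needed, and second derivatives occur in just one error bound. Since [8] leaves its hypotheses implicit, we state them: the samples come from the model, the estimator is consistent, the Fisher information is continuous and nonsingular, and the derivative of the score is suitably dominated.

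The idea that the unit sphere of $L^2$ can replace second-order calculus is due to Le Cam [5] and is explained by Pollard [6]. The first paragraph of our proof is a standard argument of this kind (cf. [9, Lemma 7.6]). Identity (5) is an elementary two-point analogue of the classical information identity. Our contribution is to pair it with the likelihood equations.

## 2 The Leave-one-out kernel

We first fix the notation. Densities are positive, and integrals are taken with respect to a fixed $\sigma$-finite measure on the input space $\mathcal X$, which may be discrete or continuous. We write $\langle f,g\rangle=\int fg$, componentwise if $f$ is vector valued. The Euclidean norm and the operator norm are denoted by $|\cdot|$.

Let $\hat p$ be a density estimated from $x_1,\dots,x_n$, and let $\hat p^{(k)}$ be the result of the same method without $x_k$. The LOO kernel [8] is

$$K_\ell(x_i,x_j)=\langle\phi_i,\phi_j\rangle,\qquad \phi_k=2(n-1)\Big(\sqrt{\hat p}-\sqrt{\hat p^{(k)}}\Big).\tag{1}$$

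## 3 The LOO kernel for maximum likelihood

In this section, we state the regularity conditions and prove the convergence theorem.

**The Fisher kernel.** Consider a model $p_\theta$ with a $d$-dimensional parameter, score $u_\theta=\nabla\log p_\theta$ and Fisher information $G(\theta)=\int u_\theta u_\theta^\top p_\theta$. All derivatives are with respect to $\theta$. Let $\hat\theta$ and $\hat\theta^{(k)}$ be the maximum likelihood estimates with and without $x_k$, and use their densities in (1). The Fisher kernel is

$$K_f(x_i,x_j)=u_{\hat\theta}(x_i)^\top G(\hat\theta)^{-1}u_{\hat\theta}(x_j).\tag{2}$$

**Regularity conditions.** Let $B$ be a compact convex neighborhood of an interior parameter $\theta_0$. The subscript $\theta_0$ is abbreviated to $0$. We assume the following conditions, which are of the usual textbook kind (cf. [1]).

- **(C1)** The samples are drawn independently from $p_0$, and $\hat\theta\to\theta_0$ in probability.
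- **(C2)** $G$ is finite and continuous on $B$, and $G(\theta_0)$ is nonsingular.
- **(C3)** For each $x$, the score is continuously differentiable on $B$ with $|\nabla u_\theta(x)|\le M(x)$, where $\int Mp_\theta$ is finite and continuous on $B$.

We use two general convergence facts.

- **(F1)** *Riesz–Scheffé lemma* [9, Proposition 2.29]. Let $q\in\{1,2\}$. If $f_m\to f$ pointwise and $\int|f_m|^q\to\int|f|^q<\infty$, then $f_m\to f$ in $L^q$.
- **(F2)** *Uniform law of large numbers* [9, Example 19.8]. If $f_\theta(x)$ is continuous in $\theta\in B$, $|f_\theta|\le M$ and $\int Mp_0<\infty$, then the average of $f_\theta$ over independent samples from $p_0$ converges to $\int f_\theta p_0$ uniformly on $B$, in probability.

**Convergence to the Fisher kernel.** Below, $o_p(|h|)$ denotes a term whose norm is at most $|h|$ times a quantity tending to zero in probability.

**Theorem 1.** *Assume (C1)–(C3). For any fixed $i$ and $j$, possibly equal, $K_\ell(x_i,x_j)-K_f(x_i,x_j)\to0$ in probability as $n\to\infty$.*

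(Proof) Both kernels are invariant under linear changes of the parameter, so let $G(\theta_0)=I$. Put $s_\theta=u_\theta\sqrt{p_\theta}=2\nabla\sqrt{p_\theta}$. The components of $s_\theta$ have Gram matrix $G(\theta)$. Hence those of $s_0$ are orthonormal, and $\theta\mapsto s_\theta$ is continuous in $L^2$ by (C2) and (F1). Integrating along segments, we see that $\theta\mapsto2\sqrt{p_\theta}$ is a $C^1$ map into $L^2$ with derivative $s_\theta$. Its norm is constant, so $\int u_\theta p_\theta=\langle s_\theta,\sqrt{p_\theta}\rangle=0$ inside $B$.

Fix $k$, and write $a=\hat\theta$, $b=\hat\theta^{(k)}$ and $h=(n-1)(a-b)$. By (C1) for $n$ and $n-1$ samples, both $a$ and $b$ tend to $\theta_0$ in probability, so we may suppose that they are interior to $B$. The $C^1$ property gives

$$\phi_k=h^\top s_0+o_p(|h|)\quad\text{in }L^2.\tag{3}$$

Now average the function $w=(n-1)(u_b-u_a)$ in two ways:

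$$\frac1{n-1}\sum_{m\ne k}w(x_m)=u_a(x_k),\tag{4}$$

$$\int w\sqrt{p_ap_b}=\Big\langle\frac{s_a+s_b}{2},\,\phi_k\Big\rangle.\tag{5}$$

Equation (4) is the difference of the likelihood equations $\sum_{m\ne k}u_b(x_m)=0$ and $\sum_m u_a(x_m)=0$. For (5), integrate

$$(s_a+s_b)(\sqrt{p_a}-\sqrt{p_b})=(u_b-u_a)\sqrt{p_ap_b}+u_ap_a-u_bp_b,$$

whose last two terms have integral zero.

Since $w=-\int_0^1\nabla u_{a+t(b-a)}\,h\,dt$, the two averages differ by at most $|h|$ times

$$\sup_{\theta\in B}\Big|\frac1{n-1}\sum_{m\ne k}\nabla u_\theta(x_m)-\int(\nabla u_\theta)\,p_0\Big|+\int M\,\big|p_0-\sqrt{p_ap_b}\big|.\tag{6}$$

The first term is $o_p(1)$ by (F2). So is the second, because $\sqrt{p_ap_b}$ lies between $p_a$ and $p_b$, and $Mp_\theta\to Mp_0$ in $L^1$ as $\theta\to\theta_0$ by (C3) and (F1). Comparing the right-hand sides of (4) and (5), and using (3) and orthonormality, we obtain

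$$u_a(x_k)=\Big\langle\frac{s_a+s_b}{2},\,\phi_k\Big\rangle+o_p(|h|)=h+o_p(|h|).\tag{7}$$

Thus $|h|\le2|u_a(x_k)|$ with probability tending to one. As $u_a(x_k)\to u_0(x_k)$, it follows that $h\to u_0(x_k)$, and then $\phi_k\to u_0(x_k)^\top s_0$ by (3), all in probability. Taking $k=i$ and $k=j$ shows that $K_\ell(x_i,x_j)\to u_0(x_i)^\top u_0(x_j)$. By continuity, (2) has the same limit. $\square$

## 4 Examples and variants

This section examines the conditions. The proof of Theorem 1 does not depend on it.

**Examples.** The Gaussian simulated in [8], with mean $\mu$ and inverse standard deviation $\eta$, satisfies (C1)–(C3). Here $G=\mathrm{diag}(\eta^2,2/\eta^2)$, and $M$ can be taken as a constant multiple of $1+x^2$.

Correct specification cannot be omitted. Fit the model $N((\cos\theta,\sin\theta),I)$ to samples from $N((2,0),I)$, and let $y_k$ be the second coordinate of $x_k$. Then $G=1$, and $\hat\theta$ is the polar angle of the sample mean $\bar x$. Deleting $x_k$ subtracts $(x_k-\bar x)/(n-1)$ from $\bar x$, so $h\to y_k/2$. By (3), $K_\ell\to y_iy_j/4$, whereas $K_f\to y_iy_j$.

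Some smoothness of the score is also needed. In the Laplace model $p_\theta(x)=\frac12e^{-|x-\theta|}$ with $n$ even, take $\hat\theta$ to be the midpoint of the two central observations, whose distance is $\Delta$. Every deletion moves the estimate by $\Delta/2$. Direct integration gives

$$K_\ell(x_k,x_k)=8(n-1)^2\big(1-(1+\Delta/4)e^{-\Delta/4}\big)=(n\Delta/2)^2(1+o_p(1)).$$

The scaled central spacing $n\Delta/2$ has a standard exponential limit law, whereas $K_f(x_k,x_k)=1$.

**Weaker conditions.** Condition (C3) was chosen to keep the proof short, and it can be relaxed in two directions. The first shows that the argument does not depend on the existence of a Hessian.

**Proposition 1.** *Assume (C1) and (C2). The conclusion of Theorem 1 holds if (C3) is weakened in either one of the following ways.*

*(a) The differentiability of the score and the bound on its derivative are replaced by $|u_\theta(x)-u_{\theta'}(x)|\le M(x)|\theta-\theta'|$ on $B$.*

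*(b) The condition on $\int Mp_\theta$ is replaced by $\int Mp_0<\infty$.*

(Proof) In both cases (3)–(5) hold as before.

(a) An error $o_p(|h|+1)$ in (7) suffices, and the second term of (6) is unchanged. With $N=n-1$, it is therefore enough to prove a law of large numbers, uniform over $a,b\in B$, for

$$g_{ab}=\frac{u_b-u_a}{|a-b|+1/N},\qquad |g_{ab}|\le M.$$

Rounding $a$ and $b$ to an $N^{-2}$-net of $B$ changes $g_{ab}$ by at most $4M/N$. Setting it to zero where $M>N^{1/4}$ changes it by at most $M\mathbf 1\{M>N^{1/4}\}$. Both bounds have mean tending to zero under $p_0$, and only $O(N^{4d})$ functions remain. For each coordinate of each of them, Hoeffding's inequality bounds the probability of a deviation larger than $\varepsilon$ by $2\exp(-\varepsilon^2\sqrt N/2)$. A union bound completes this case.

(b) Here we return to the Hessian, as in [8]. Put $J=-\int(\nabla u_0)p_0$. By (4), (F2) and dominated convergence, $u_a(x_k)=Jh+o_p(|h|)$, so (7) follows if $J=I$. Let $c=\theta_0+tv$ with $|v|=1$ and $t\downarrow0$, and put

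$$f_t=(u_0-u_c)\sqrt{p_0p_c}\,/t.$$

The identity behind (5) gives $\int f_t=\langle s_c+s_0,\sqrt{p_c}-\sqrt{p_0}\rangle/t\to v$. Pointwise, $f_t\to-(\nabla u_0)v\,p_0$. Separating the cases $p_c\le4p_0$ and $p_c>4p_0$, we have

$$|f_t|\le2Mp_0+2(|s_0|+|s_c|)\,|\sqrt{p_c}-\sqrt{p_0}|/t.$$

This bound converges in $L^1$, since its last term is a product of two factors converging in $L^2$. The generalized dominated convergence theorem gives $Jv=v$. $\square$

## 5 Conclusion

For a correctly specified regular model with a consistent maximum likelihood estimator, the convergence of the LOO kernel to the Fisher kernel comes down to one comparison. The change of the score, averaged over the remaining samples, gives the Fisher feature of the deleted point. Integrated against the geometric mean of the two fitted densities, it gives asymptotically the tangent coordinates of the LOO feature. The kernels agree in the limit because these two averages do.

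## References

1. A.A. Borovkov. *Mathematical Statistics*. Gordon and Breach, 1998.
2. R. Giordano, W. Stephenson, R. Liu, M.I. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. In *Proc. AISTATS*, 2019. arXiv:1806.00550.
3. T.S. Jaakkola and D. Haussler. Exploiting generative models in discriminative classifiers. In *NIPS 11*, pages 487–493. MIT Press, 1999.
4. R. Khanna, B. Kim, J. Ghosh, and O. Koyejo. Interpreting black box predictions using Fisher kernels. In *Proc. AISTATS*, 2019. arXiv:1810.10118.
5. L. Le Cam. On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.*, 41(3):802–828, 1970.
6. D. Pollard. Another look at differentiability in quadratic mean. In *Festschrift for Lucien Le Cam*, pages 305–314. Springer, 1997.
7. J.A. Reeds. Jackknifing maximum likelihood estimates. *Ann. Statist.*, 6(4):727–739, 1978.
8. K. Tsuda and M. Kawanabe. The leave-one-out kernel. In *Proc. ICANN 2002*. Springer, 2002. doi:10.1007/3-540-46084-5_118.
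9. A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
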